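\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{mydef}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\fM}{\mathfrak{M}}
\newcommand{\fS}{\mathfrak{S}}
\newcommand{\dW}{d_{\mathrm{W}}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}

\title{Convex learning in Banach spaces from weakly dependent data:\\ exact effective sample size, necessity of smoothness,\\ and loss of learnability}
\author{Claude}
\date{Autonomous unpublished manuscript}

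\begin{document}
\maketitle

\begin{abstract}
We study learning with convex Lipschitz losses from a $\tau$-mixing sample. On the unit ball of any infinite-dimensional separable Banach space whose dual satisfies the smoothness assumption of Blanchard and Zadorozhnyi, we show that the minimax excess risk has exact order $(\ell^\star)^{-1/2}$, where $\ell^\star$ is their effective sample size. Conversely, a bound of this form, with any positive exponent, holds only if the dual has an equivalent uniformly smooth norm. Independent data require no such condition. Without smoothness, dependence can even destroy learnability. We construct a regression problem in a reproducing kernel Banach space which is learnable at rate $n^{-1/2}$ from independent data, but whose minimax risk is at least $1/2$ for every $n$ and every positive bound on the mixing coefficients, however fast it decays. We also give a regularization method, based on monotone operators, which remains consistent in some situations without smoothness.

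\medskip\noindent
\emph{MSC:} primary 62C20; secondary 62M10, 68T05, 46B20.\\
\emph{Keywords:} weak dependence, effective sample size, minimax risk, superreflexivity, reproducing kernel Banach space.
\end{abstract}

\section{Introduction}

Let $(Z_i)_{i\ge1}$ be a stationary process with marginal law $\nu$, and let $L(w,z)$ be a loss which is convex in an element $w$ of a Banach space. We want to know how well the risk $\int L(w,z)\,\nu(dz)$ can be minimized from $Z_1,\dots,Z_n$, when nothing is known about the process beyond a bound on its mixing coefficients.

The usual answer is that a dependent sample is worth a smaller independent one. Under absolute regularity this follows from blocking and coupling \cite{Yu}. Well separated observations coincide with independent ones with high probability, so that every procedure for independent data can be reused. Many time series and dynamical systems are only mixing in a weaker, metric sense, expressed by the $\tau$-coefficients \cite{DP}. Separated observations are then merely close to independent ones. Learning rates with a reduced sample size are nevertheless available for several methods \cite{HS,BZ,HLMH}.

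Blanchard and Zadorozhnyi \cite{BZ} proved a Bernstein inequality for weakly dependent sums in Banach spaces with a smooth norm, in which $n$ is replaced by an explicit \emph{effective sample size} $\ell^\star$. It has order $n/\log n$ for geometric mixing, and $n^{2\gamma/(2\gamma+1)}$ for coefficients decaying like $k^{-\gamma}$. They applied it to kernel methods. They concluded by proposing to study how the geometry which makes learning possible in a Banach space relates to the smoothness which their treatment of dependence requires.

There are reasons to suspect that both $\ell^\star$ and the smoothness come from the proof. For sums with summable coefficients, the rate $n^{-1/2}$ holds without loss \cite{DM}. For least squares under absolute regularity, the mixing time can disappear from the leading term \cite{ZTPM}. As for geometry, smoothness is known to characterize \emph{online} convex learning \cite{ST,SST}, whereas guarantees for independent data rest on Rademacher type \cite{CSV}, which is strictly weaker \cite{James78}. One would expect a very rapidly mixing process to behave like an independent one.

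We show that for convex learning these expectations are wrong.
\begin{itemize}
\item Under the smoothness assumption of \cite{BZ}, the minimax excess risk is of order $(\ell^\star)^{-1/2}$, for every $n$ and every mixing rate (Theorem~\ref{thm:exact}).
\item A Banach space admits a bound of this form if and only if its dual has an equivalent uniformly smooth norm (Theorem~\ref{thm:iff}).
\item In general there is no effective sample size at all. A fixed regression problem can be learnable at the parametric rate from independent data, and not learnable under any positive mixing rate (Theorem~\ref{thm:impossible}).
\end{itemize}
To our knowledge, the last statement is the first example of a loss that is Lipschitz in the data for which $\tau$-mixing destroys distribution-free learnability. Such an example cannot satisfy a uniform law of large numbers, because that property survives small perturbations of the sample. It relies on the fact that convex problems can be learnable without uniform convergence \cite{SSSS}.

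Section~\ref{sec:prelim} fixes the framework. Section~\ref{sec:main} states the geometric assumptions and the results for the unit ball of a Banach space, and compares them with earlier work. Section~\ref{sec:app} turns to reproducing kernel Banach spaces. It contains the impossibility theorem, and a positive result which does not use smoothness. The proofs are collected in the appendices.

\section{Preliminaries and notation}\label{sec:prelim}

Throughout, $(E,\norm{\cdot})$ is a separable real Banach space with dual $E^*$ and closed unit ball $B_E$, and $\cW\subset B_E$ is nonempty, closed and convex. We write $[N]=\{1,\dots,N\}$.

\begin{mydef}
A \emph{problem} on $\cW$ consists of a bounded Polish metric space $(\cZ,d)$ and a loss $L:\cW\times\cZ\to\mathbb R$ which is convex in $w$ and satisfies
\[
|L(w,z)-L(w',z')|\le\norm{w-w'}+d(z,z').
\]
For a law $\nu$ on $\cZ$, the risk is $\cR_\nu(w)=\int L(w,z)\,\nu(dz)$, and the excess risk is $\cE_\nu(w)=\cR_\nu(w)-\inf_\cW\cR_\nu$.
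\end{mydef}

Up to scaling, this covers support vector machines and quantile regression with a bounded Lipschitz feature map. It also covers losses that involve many values of the predictor at once.

\begin{example}[Regression in supremum norm]\label{ex:sup}
Let $\cX$ be a countable set of \emph{sites} and $E=c_0(\cX)$. An observation $z=(A,y)$ consists of a finite nonempty set $A\subset\cX$ and labels $y:A\to[-1,1]$. Put
\[
L(w,(A,y))=\max_{e\in A}|w(e)-y(e)|.
\]
The distance between $(A,y)$ and $(A',y')$ is $\norm{y-y'}_\infty$ if $A=A'$, and $2$ otherwise.
\end{example}

We use the same coefficients as \cite{BZ}.

\begin{mydef}
For a stationary process $(Z_i)$ in $\cZ$ with marginal $\nu$, let
\[
\tau(k)=\sup\big\{\norm{\E[\varphi(Z_{i+k})\mid Z_1,\dots,Z_i]-\nu(\varphi)}_\infty:\ i\ge1,\ \varphi\text{ is $1$-Lipschitz}\big\}.
\]
\end{mydef}

A countable family of functions $\varphi$ suffices to compute the Wasserstein distance $\dW$ of order one on $\cZ$. Hence the conditional law of $Z_{i+k}$ is almost surely within $\dW$-distance $\tau(k)$ of $\nu$.

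A \emph{rate} is a nonincreasing sequence $t=(t(k))_{k\ge1}$ tending to zero. It is \emph{positive} if none of its terms vanishes. For a given problem, the minimax risk is
\[
\fM_n(t)=\inf_{\hat w}\ \sup\ \E\,\cE_\nu\big(\hat w(Z_1,\dots,Z_n)\big).
\]
The infimum is over measurable maps $\cZ^n\to\cW$; by convexity, randomization does not help. The supremum is over all stationary processes, with any marginal $\nu$, such that $\tau(k)\le t(k)$ for all $k$. The case $t=0$ is that of i.i.d.\ data. We write $\fM_n(t;\cW)$ for the supremum of $\fM_n(t)$ over all problems on $\cW$.

It is convenient to isolate the property that remains after blocking. It is a Wasserstein analogue of the sources of \cite{SV}.

\begin{mydef}
A random sequence $(Z_1,\dots,Z_m)$ is an \emph{$\eta$-source for $\nu$} if, for each $j\in[m]$, the law of $Z_j$ given $Z_1,\dots,Z_{j-1}$ is almost surely within $\dW$-distance $\eta$ of $\nu$. We denote by $\fS_m(\eta)$ the minimax value of $\E\,\cE_\nu(\hat w)$ over all $\nu$ and all $\eta$-sources for $\nu$ of length $m$.
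\end{mydef}

\section{Main assumptions and results}\label{sec:main}

\subsection{Assumptions}

Gradients of the loss belong to $E^*$, so this is the space on which we impose the smoothness condition of \cite{BZ}.

\medskip\noindent\textbf{Assumption A1.}
The norm of $E^*$ is twice G\^ateaux differentiable away from the origin. For some $A_1\ge1$ and $A_2>0$, its first and second derivatives at any $g\ne0$ in any direction $v$ are bounded in absolute value by $A_1\norm v$ and $A_2\norm v^2/\norm g$, respectively. We put $B=A_1^2+A_2$.

\medskip
Hilbert spaces satisfy \textbf{A1}, and so does $E=L_p$ for $1<p\le2$; see \cite{BZ}. The qualitative version of the assumption is the following.

\medskip\noindent\textbf{Assumption A1$'$.} The space $E^*$ has an equivalent uniformly smooth norm.

\medskip
This holds exactly when $E$ is superreflexive \cite{Pisier}. Both assumptions are to be compared with conditions on the Rademacher averages
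\[
\rho_n(\cW)=\sup_{g_1,\dots,g_n\in B_{E^*}}\E\sup_{w\in\cW}\frac1n\sum_{i=1}^n\eps_i\,g_i(w),
\]
where the $\eps_i$ are independent uniform signs.

\begin{example}\label{ex:james}
James \cite{James78} constructed a nonreflexive space $Y$ of type $2$. Let $E$ be a separable nonreflexive subspace of $Y^*$. Then $E^*$ is a quotient of $Y^{**}$ and has type $2$. Thus $\rho_n(B_E)=O(n^{-1/2})$, although \textbf{A1$'$} fails. By Lemma~\ref{lem:iid} below, $\fM_n(0;B_E)=O(n^{-1/2})$.
\end{example}

\subsection{Main results and corollaries}

We first show that mixing processes and sources pose essentially the same learning problem. No geometric assumption is involved.

\begin{thm}\label{thm:reduction}
For every problem, every rate $t$ and every $n\ge1$, the following statements hold.
\begin{itemize}
\item[(i)] $\fM_n(t)\le\fS_{\lceil n/k\rceil}(t(k))$ for all $k\in[n]$.
\item[(ii)] If $2\eta\le t(2n)$, then $\fM_n(t)\ge\frac14\big(\fS_{2n}(\eta)-2\eta\big)$.
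\item[(iii)] If $t$ is positive, then $\fM_n(t)$ decreases to $\inf_{m\ge1,\,\eta>0}\fS_m(\eta)$ as $n\to\infty$.
\end{itemize}
\end{thm}

The limit in (iii) does not depend on $t$. A problem is therefore learnable either under all positive rates or under none.

With all constants normalized to one, the effective sample size of \cite{BZ} is
\begin{equation}\label{eq:ess}
\ell^\star=\max\Big(\big\{\ell\in[n]:\ t(\lfloor n/\ell\rfloor)\le\ell^{-1/2}\big\}\cup\{1\}\Big).
\end{equation}

\begin{thm}\label{thm:exact}
Let $E$ be infinite-dimensional and assume \textbf{A1}. For every rate $t$ and every $n\ge1$,
\[
\frac{1}{10\sqrt{\ell^\star}}\ \le\ \fM_n(t;B_E)\ \le\ \frac{2+\frac32\sqrt B}{\sqrt{\ell^\star}}.
\]
The lower bound holds in every infinite-dimensional space.
\end{thm}

Solving \eqref{eq:ess} for the usual rates gives the following.

\begin{cor}\label{cor:rates}
Let $E$ be as in Theorem~\ref{thm:exact}, and let $\chi,\theta,\gamma>0$. As $n\to\infty$,
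\[
\fM_n(t;B_E)\asymp
\begin{cases}
n^{-1/2}(\log n)^{1/(2\gamma)}&\text{if }t(k)=\chi\exp(-(\theta k)^\gamma),\\[2pt]
n^{-\gamma/(2\gamma+1)}&\text{if }t(k)=\chi k^{-\gamma}.
\end{cases}
\]
\end{cor}

The upper bound in Theorem~\ref{thm:exact} balances a mixing term $t(k)$ against a statistical error for $n/k$ observations. The next result identifies the spaces in which a bound of this form is possible.

\begin{thm}\label{thm:iff}
The following statements are equivalent.
\begin{itemize}
\item[(a)] Assumption \textbf{A1$'$} holds.
\item[(b)] There are $C,a>0$ such that, for all rates $t$ and all $1\le k\le n$,
\[
\fM_n(t;B_E)\le C\big(t(k)+(k/n)^a\big).
\]
\item[(c)] For the single rate $t(k)=(1+\log k)^{-5}$, we have $\fM_n(t;B_E)=O(t(n))$.
\end{itemize}
Moreover, there are absolute constants $c,n_0>0$ with the following property. If \textbf{A1$'$} fails, $n\ge n_0$ and $0<t(2n)\le(\log n)^{-5}$, then
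\begin{equation}\label{eq:superlinear}
\fM_n(t;B_E)\ge c\,t(2n)\log\frac1{t(2n)}.
\end{equation}
\end{thm}

\emph{Remark.} The problems used in these lower bounds have finite data spaces, which depend on $n$. Taking their disjoint union, with distance $3$ between different components, gives for each rate one problem that serves for all $n$.

\subsection{Discussion of results}

The upper bounds above use a known argument: an online algorithm is run on a subsequence and its iterates are averaged. See \cite{AD,DAJJ}, and \cite{ACN} for a metric-type mixing condition. Our contribution lies in the converse statements.

Lower bounds in terms of a mixing time in total variation are given in \cite{DAJJ,NWBJN}. For a fixed geometric rate they change the independent rate only by a constant. Corollary~\ref{cor:rates} shows that under $\tau$-mixing the rate itself changes, for every estimator. This is not a property of sums. For linear losses in a Hilbert space, the error of the empirical mean is $O(n^{-1/2})$ as soon as $\sum_kt(k)<\infty$ (compare \cite{DM}). The difference is that convex losses lying within $\eps$ of one another can form a problem needing $\eps^{-2}$ independent observations. A process may then repeat each observation until $t(k)$ falls below $\eps$.

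Theorem~\ref{thm:iff} places weakly dependent learning on the same side as online learning, for which superreflexivity is the known criterion \cite{ST}. The online lower bound cannot be reused, however. An online adversary changes the loss freely at each step, while the conditional laws of a source all stay close to one fixed law. Example~\ref{ex:james} shows that the need for smoothness is due to the dependence. The loss in \eqref{eq:superlinear} is only logarithmic. In the next section we show that for other classes it can be total.

\section{Application to learning in reproducing kernel Banach spaces}\label{sec:app}

Let $\cW$ be a closed, convex, symmetric subset of the unit ball of $c_0(\cX)$. Its linear span, normed by the gauge of $\cW$, is a Banach space of functions with continuous evaluations, that is, a reproducing kernel Banach space. We consider learning over its unit ball $\cW$ with losses that are Lipschitz in the supremum norm, as in Example~\ref{ex:sup}.

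\subsection{Learning from an independent sample}

We need a benchmark for independent data, which we state for general $E$ and $\cW$. Let $\lambda>0$. Let $\hat u$ be a measurable rule, invariant under permutations, which assigns to each finite sample a point of $\cW$ minimizing the average empirical loss up to $\lambda$. One may take the first such point in a dense sequence. Define
\begin{equation}\label{eq:bag}
\bar u(z_1,\dots,z_n)=2^{-n}\sum_{T\subset[n]}\hat u\big((z_i)_{i\in T}\big).
\end{equation}

\begin{lemma}\label{lem:iid}
For every problem on $\cW$ and every i.i.d.\ sample of size $n$, we have $\E\,\cE_\nu(\bar u)\le2\rho_{n+1}(\cW)+\lambda$. In particular, $\fM_n(0;\cW)\le2\rho_{n+1}(\cW)$.
\end{lemma}

This lemma is only a tool here. Its short proof adapts to convex losses the leave-one-out analysis of bagging in \cite{SBW,Montasser,HSh}.

\subsection{Learning from a $\tau$-mixing sample}

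\begin{thm}\label{thm:impossible}
There are a countable set $\cX$, a closed convex symmetric subset $\cW$ of the unit ball of $c_0(\cX)$, and a constant $C$, with the following properties.
\begin{itemize}
\item[(i)] $\rho_n(\cW)\le Cn^{-1/2}$ for all $n$. Hence every problem on $\cW$ satisfies $\fM_n(0)\le2Cn^{-1/2}$.
\item[(ii)] For the regression problem of Example~\ref{ex:sup} on $\cW$,
\[
\fM_n(t)\ge\tfrac12\qquad\text{for every }n\ge1\text{ and every positive rate }t.
\]
\end{itemize}
\end{thm}

The processes responsible for (ii) are simple. The sets $A_i$ are i.i.d., and the labels are the values of a fixed element of $\cW$ up to an error $\eta$. One can write $Z_i=\Phi(\omega_i,\dots,\omega_{i-m+1})$ with i.i.d.\ innovations $\omega_i$, and changing all the past innovations moves $Z_i$ by at most $2\eta$. Here $\eta$ may be chosen after $m$. The conclusion therefore also holds under any positive bound on the physical dependence coefficients of \cite{Wu}, or on the $m$-dependent approximation errors of \cite{HK}. It does not hold under a prescribed rate of absolute regularity, by coupling. Note also that the statement is a minimax one. For each fixed $\tau$-mixing process, the empirical measure converges in $\dW$ and empirical risk minimization is consistent.

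It is classical that small label noise can ruin a learner which reads information from low-order digits \cite{BLW}. That is not the mechanism here. Part (i) holds for every distribution, so i.i.d.\ noise of any kind is harmless. The damage is done by noise which depends on the earlier design, and which makes the fine information in each label nearly redundant given the past.

Adaptive and oblivious corruptions are equivalent up to factors involving the size of the domain \cite{BV}. They have been separated for distribution learning by adversaries who add or remove sample points \cite{LBK}. Our perturbations are causal and uniformly small, and the process is stationary. The class $\cW$ is built from cosets in finite groups, a device also used in multiclass learning \cite{BCDMY}.

\subsection{Regularization by monotone operators}

Smoothness is necessary for a bound that is linear in $t(k)$. We now show that less is needed for consistency. The idea is to replace the gradient of a uniformly convex penalty by a monotone operator which need not be a gradient, as in Browder's regularization of variational inequalities \cite{Browder}.

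\medskip\noindent\textbf{Assumption B1.}
The set $\cW$ is compact. There are a continuous map $J:\cW\to E^*$ and constants $\kappa>0$, $q\ge2$ such that, for all $u,w,w'\in\cW$,
\[
\inner{J(u),w-w'}\le1,\qquad\inner{J(w)-J(w'),w-w'}\ge\kappa\norm{w-w'}^q.
\]

\medskip
For a sample with average loss $F$ (with $F=0$ for the empty sample), let $\hat u\in\cW$ solve
\begin{equation}\label{eq:vi}
F(\hat u)-F(w)+\lambda\inner{J(\hat u),\hat u-w}\le0\qquad\text{for all }w\in\cW.
\end{equation}
Inserting this rule in \eqref{eq:bag} and applying it to a subsequence gives the following bound.

\begin{thm}\label{thm:monotone}
Under \textbf{B1}, for every rate $t$ and all $1\le k\le n$,
\[
\fM_n(t;\cW)\le2\rho_{\lceil n/k\rceil+1}(\cW)+2\big(2t(k)/\kappa\big)^{1/(q+1)}.
\]
\end{thm}

\begin{cor}\label{cor:monotone}
Let $\cW_N$ be the set of nondecreasing functions $[N]\to[0,1]$, with the supremum norm. It satisfies \textbf{B1} with $q=3$ and $\kappa=1/3$. Consequently, for every $N$,
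\[
\fM_n(t;\cW_N)\le\min_{k\in[n]}\Big(4\sqrt{k/n}+2\big(6t(k)\big)^{1/4}\Big).
\]
\end{cor}

Under geometric mixing this is $O(\sqrt{\log n/n})$, uniformly in $N$. No online regret bound could give such a result. If $N\ge2^n$, binary search with the absolute loss forces regret $n/2$ in $n$ rounds.

\subsection{Conclusions and perspectives}

For convex learning, the effective sample size of \cite{BZ} is exact, and the smoothness used there is necessary in its qualitative form. Outside smooth geometry, a guarantee for independent data may say nothing about $\tau$-mixing data.

Several questions remain. In Theorem~\ref{thm:impossible}, the set $\cW$ is smaller than the unit ball of the space in which the losses are Lipschitz. We do not know whether total failure can occur for $\cW=B_E$ when $E^*$ has type $2$. We also have no geometric description of the sets $\cW$ on which learning from $\tau$-mixing data is possible at some speed. Finally, our lower bounds concern general convex losses, and do not decide the optimal rates for least squares under source conditions.

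\appendix

\section{Proofs of results in Section~\ref{sec:main}}

\begin{proof}[Proof of Theorem~\ref{thm:reduction}]
The subsequence $Z_1,Z_{1+k},Z_{1+2k},\dots$ is a $t(k)$-source for the marginal law, and $\lceil n/k\rceil$ of its terms are observed. This proves (i).

For the other parts, let $m\ge n$, $2\eta\le t(m)$ and $p\in(0,1)$. We claim that
\begin{equation}\label{eq:red}
\fM_n(t)\ge c\,\big(\fS_m(\eta)-2\eta\big),\qquad c=(1-p)^{n-1}\big(1-(1-p)^{m-n+1}\big).
\end{equation}
Let $\zeta$ be an $\eta$-source for $\nu$ of length $m$. For $i\in\mathbb Z$ take, all independently, a copy $\zeta^{(i)}$ of $\zeta$, a variable $U_i$ with law $\nu$, and a Bernoulli variable $\xi_i$ with parameter $p$. Let $r(i)$ be the largest $r\le i$ with $\xi_r=1$. Set
\[
Z_i=\zeta^{(r(i))}_{i-r(i)+1}\quad\text{if }i-r(i)<m,\qquad Z_i=U_i\quad\text{otherwise}.
\]
Then $Z_i$ is a fixed function of the variables with indices $i-m+1,\dots,i$. So the process is stationary, and $\tau(k)=0$ for $k\ge m$.

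Given all the $\xi_r$ and all $Z_j$ with $j<i$, the law of $Z_i$ is within $\eta$ of $\nu$. By convexity of $\dW$, the same is true given any smaller $\sigma$-field. In particular the marginal law $\nu'$ satisfies $\dW(\nu',\nu)\le\eta$. Hence $|\cE_\nu-\cE_{\nu'}|\le2\eta$, and $\tau(k)\le2\eta\le t(k)$ for $k<m$.

For $0\le a\le m-n$, the event $r(n)=1-a$ has probability $p_a=p(1-p)^{n-1+a}$, and $\sum_ap_a=c$. Given this event, $(Z_1,\dots,Z_n)$ has the law of $(\zeta_{a+1},\dots,\zeta_{a+n})$. To an estimator $\hat w$ we associate
\[
\tilde w(\zeta)=c^{-1}\sum_{a=0}^{m-n}p_a\,\hat w(\zeta_{a+1},\dots,\zeta_{a+n}).
\]
Since the excess risk is convex and nonnegative,
\[
\E\,\cE_\nu(\tilde w)\le2\eta+c^{-1}\,\E\,\cE_{\nu'}\big(\hat w(Z_1,\dots,Z_n)\big).
\]
The map $\tilde w$ does not depend on the law of $\zeta$, so \eqref{eq:red} follows.

For (ii), take $m=2n$ and $(1-p)^n=1/2$, which gives $c\ge1/4$. For (iii), fix $n$, take $p=m^{-1/2}$ and $\eta=t(m)/2>0$, and let $m\to\infty$. Then $c\to1$ and $\eta\to0$, so $\fM_n(t)$ is at least the stated infimum. Conversely, $\fM_n(t)$ is nonincreasing in $n$. By (i), it is at most $\fS_m(\eta)$ once $t(k)\le\eta$ and $n\ge km$.
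\end{proof}

\begin{lemma}\label{lem:online}
Suppose that a rule produces $w_j\in\cW$ from $z_1,\dots,z_{j-1}$, and that
\[
\sum_{j=1}^mL(w_j,z_j)\le\sum_{j=1}^mL(u,z_j)+mr
\]
for all $u\in\cW$ and all sequences $(z_j)$. Then $\fS_m(\eta)\le r+2\eta$.
\end{lemma}

\begin{proof}
Rounding the data to a countable $\delta$-net makes the rule measurable, and increases $r$ by at most $2\delta$. As $\delta$ is arbitrary, we may assume measurability. For an $\eta$-source, conditioning on the past gives $\E\,\cR_\nu(w_j)\le\E L(w_j,Z_j)+\eta$ and $\E L(u,Z_j)\le\cR_\nu(u)+\eta$. By convexity, the estimator $m^{-1}\sum_jw_j$ has the required excess risk.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
\emph{Upper bound.} By \textbf{A1}, the second derivative of $\frac12\norm\cdot^2$ in the direction $v$ is at most $B\norm v^2$. Therefore
\[
\norm{g+v}^2\le\norm g^2+2\inner{v,\jmath(g)}+B\norm v^2\qquad(g,v\in E^*),
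\]
where $\jmath(g)$ is the derivative of $\frac12\norm\cdot^2$ at $g$, and $\norm{\jmath(g)}=\norm g$. In particular $E^*$ is uniformly smooth, hence reflexive, and $\jmath(g)\in E$.

Put $\Psi(g)=(\norm g^2+Bm)^{1/2}$ and $G_0=0$. Define
\[
w_j=\jmath(G_{j-1})/\Psi(G_{j-1}),\qquad G_j=G_{j-1}-g_j,
\]
where $g_j\in B_{E^*}$ is a subgradient of $L(\cdot,z_j)$ at $w_j$, which is an interior point of $B_E$. Concavity of the square root gives
\[
\Psi(G_j)\le\Psi(G_{j-1})-g_j(w_j)+\tfrac12\sqrt{B/m}.
\]
We sum over $j$ and use $\Psi(G_m)\ge-\sum_jg_j(u)$ for $u\in B_E$. This yields $\sum_jg_j(w_j-u)\le\frac32\sqrt{Bm}$. By Lemma~\ref{lem:online},
\[
\fS_m(\eta)\le\tfrac32\sqrt{B/m}+2\eta.
\]
If $\ell^\star\ge2$, apply Theorem~\ref{thm:reduction}(i) with $k=\lfloor n/\ell^\star\rfloor$. If $\ell^\star=1$, the bound holds because $\cE_\nu\le2$.

\emph{Lower bound.} Let $N=2(\ell^\star+2)$ and $a=1/(2\sqrt N)$. By Dvoretzky's theorem, there are $e_1,\dots,e_N\in E$ with $|\alpha|_2\le\norm{\sum_i\alpha_ie_i}\le2|\alpha|_2$ for all $\alpha\in\mathbb R^N$. Extend the coordinate functionals to $g_1,\dots,g_N\in B_{E^*}$, and let $M(w)=\max_i|g_i(w)|$. Take $\cZ=[N]\times\{\pm1\}$, with distance $2a$ between distinct points, and
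\[
L(w,(i,y))=\max\{-y\,g_i(w),\ M(w)-2a\}.
\]
Since $M-2a\le L\le M$, this defines a problem. Moreover $L\ge\max\{-M,M-2a\}\ge-a$. For $\sigma\in\{\pm1\}^N$, let $\nu_\sigma$ be uniform on the pairs $(i,\sigma_i)$. Its minimal risk is $-a$, attained at $a\sum_i\sigma_ie_i\in B_E$.

Suppose first that $\ell^\star<n$. Put $\ell=\ell^\star+1$ and $k=\lfloor n/\ell\rfloor$, so that $t(k)>\ell^{-1/2}\ge2a$. Cut the time axis into blocks of length $k+1$, with a uniformly random offset. Let the process be constant on each block, with independent values of law $\nu_\sigma$. It is stationary, with $\tau(j)\le2a\le t(j)$ for $j\le k$ and $\tau(j)=0$ for $j>k$. The sample meets at most $\ell+1=N/2$ blocks. If $\ell^\star=n$, take an i.i.d.\ sample instead.

In both cases at least half of the indices are unobserved. Let $\sigma$ be uniform. For an unobserved $i$, the conditional expectation of $L(\hat w,(i,\sigma_i))\ge-\sigma_ig_i(\hat w)$ given the sample is nonnegative. The average excess risk is thus at least
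\[
\frac a2\ge\frac1{4\sqrt{6\ell^\star}}\ge\frac1{10\sqrt{\ell^\star}}.\qedhere
\]
\end{proof}

The two remaining lower bounds share one scheme. Fix $m\ge1$ and the alphabet $Q=[2m]$. A \emph{word} is a sequence of at most $m$ letters. A \emph{nested family} on a finite set $H$ assigns to each word $s$ an equivalence relation $\sim_s$, in such a way that $\sim_s$ refines $\sim_{s'}$ whenever $s'$ is a prefix of $s$.

\begin{lemma}\label{lem:nested}
Consider a problem with $L\ge0$, a nested family on $H$, points $w_h\in\cW$, and data $z(x,h)\in\cZ$ for $x\in Q$, $h\in H$. Assume that:
\begin{itemize}
\item[(1)] $L(w_h,z(x,h))=0$ for all $x$ and $h$;
\item[(2)] $d(z(x,h),z(x,h'))\le\eta$ whenever $h\sim_sh'$ for some word $s$ ending with $x$;
\item[(3)] if $s\in Q^m$, the letter $x$ does not occur in $s$, and $w\in\cW$, then the average of $L(w,z(x,h))$ over $h$ in any class of $\sim_s$ is at least $\alpha$.
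\end{itemize}
Then $\fS_m(\eta)\ge\alpha/2$.
\end{lemma}

\begin{proof}
Choose a representative in each class of each relation, and let $r_s(h)$ represent the $\sim_s$-class of $h$. Let $x_1,\dots,x_m$ be independent uniform letters, and $s_j=(x_1,\dots,x_j)$. Let $\nu_h$ be the law of $z(x_1,h)$, and set
\[
Z_j=z\big(x_j,r_{s_j}(h)\big).
\]
By (2), $Z_j$ is within $\eta$ of $z(x_j,h)$, which has law $\nu_h$ and is independent of the past. So $(Z_j)$ is an $\eta$-source for $\nu_h$. By (1), $\cE_{\nu_h}=\cR_{\nu_h}$.

Now let $h$ be uniform on $H$. By nestedness, the sample is a function of $s_m$ and of the $\sim_{s_m}$-class of $h$. Given these, $h$ is uniform on its class. At least half of the letters do not occur in $s_m$, so (3) gives the claim.
\end{proof}

The next lemma is a variant for trees of the scrambling families of orders in \cite{Spencer}.

\begin{lemma}\label{lem:orders}
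Let $R\ge1$ be an integer, let $K=\lceil2^RR\log(4m^3)\rceil$, and let $T$ be the number of words. There are maps $\kappa_1,\dots,\kappa_K$ from words to $\{0,\dots,T-1\}$, increasing under extension of words, with the following property. If $s\in Q^m$ and $s^1,\dots,s^R$ are words that are not prefixes of $s$, then for some $i$ we have $\kappa_i(s)<\kappa_i(s^r)$ for all $r\in[R]$.
\end{lemma}

\begin{proof}
For each $i\in[K]$ and each position $j\in[m]$, choose an independent uniform order on $Q$. Let $\kappa_i$ be the rank in the resulting lexicographic order, in which a word precedes its extensions.

Each $s^r$ first differs from $s$ at some position $j_r$, and we need the letter $s_{j_r}$ to precede $s^r_{j_r}$ there. If $R_j$ distinct letters compete with $s_j$ at position $j$, a given $i$ succeeds with probability $\prod_j(1+R_j)^{-1}\ge2^{-R}$. The requirement depends only on the triples $(j_r,s_{j_r},s^r_{j_r})$, so there are at most $(4m^3)^R$ requirements. Since $(4m^3)^R(1-2^{-R})^K<1$, some choice of orders meets all of them.
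\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iff}]
Assume (a). By Pisier's theorem \cite{Pisier}, $E$ has an equivalent norm whose modulus of convexity has power type $q$, for some $q<\infty$. Mirror descent on $B_E$ then has average regret $O(m^{-1/q})$ against convex $1$-Lipschitz losses \cite{SST}. Lemma~\ref{lem:online} and Theorem~\ref{thm:reduction}(i) give (b). Taking $k=\lceil\sqrt n\,\rceil$ in (b) gives (c). It remains to prove \eqref{eq:superlinear}, which shows that (c) implies (a).

Suppose that $E$ is not superreflexive. By James's characterization \cite{James72,Pisier}, for every $N$ there are $u_1,\dots,u_N\in B_E$ and $f_1,\dots,f_N\in B_{E^*}$ with $f_i(u_j)=\frac12\mathbf 1\{i\le j\}$. Put $f_{N+1}=0$. For an interval $I=\{i,\dots,j\}$ let $g_I=(f_i-f_{j+1})/2$. Then $\norm{g_I}\le1$ and $g_I(u_l)=\frac14\mathbf 1\{l\in I\}$. Moreover, $g_I$ is additive over adjacent intervals.

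Take $R,K,T$ and the maps $\kappa_i$ from Lemma~\ref{lem:orders}, and let $\eta>0$ satisfy
\begin{equation}\label{eq:cond}
4K^2R\,\eta\le1.
\end{equation}
We construct a problem on $B_E$ with $\fS_m(\eta)\ge R\eta/4$.

\emph{The problem.} Fix an integer $b\ge2/(R\eta)$, and identify $[K]\times[b]^T$ with $[N]$ in lexicographic order. Let $H$ consist of the tuples $h=(\theta_1,\dots,\theta_K)$ of strings $\theta_i\in[b]^T$, and put
\[
w_h=\frac1K\sum_{i=1}^Ku_{(i,\theta_i)}.
\]
Write $h\sim_sh'$ if, for every $i$, the strings $\theta_i$ and $\theta_i'$ share their first $\kappa_i(s)$ digits. This is a nested family. For a letter $x$, join $h$ and $h'$ by an edge if $h\sim_sh'$ for some word $s$ ending with $x$. Let $d_x$ be the resulting graph distance, truncated at $R$. On $\cZ=Q\times H$ define
\[
L(w,(x,h))=\min_\pi\Big\{\Big\lVert w-\sum_{h'}\pi(h')w_{h'}\Big\rVert+\eta\sum_{h'}\pi(h')\,d_x(h,h')\Big\},
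\]
where $\pi$ ranges over the probability vectors on $H$. This loss is nonnegative, convex and $1$-Lipschitz in $w$, and it vanishes at $w_h$. For $z\ne z'$ set
\[
d(z,z')=\max\Big\{\eta,\ \sup_w|L(w,z)-L(w,z')|\Big\}.
\]
Conditions (1) and (2) of Lemma~\ref{lem:nested} hold with $z(x,h)=(x,h)$, the second by the triangle inequality for $d_x$.

\emph{Condition (3).} Fix $s\in Q^m$ and a letter $x$ not occurring in $s$. Let $I_i(h)$ be the interval of pairs $(i,\theta)$ such that $\theta$ and $\theta_i$ share their first $\kappa_i(s)+1$ digits. Put $G_h=K^{-1}\sum_ig_{I_i(h)}$. Then $\norm{G_h}\le1$, and
\[
G_h(w_{h'})=\frac1{4K^2}\,\#\{i:(i,\theta_i')\in I_i(h)\}\ge0.
\]
If $d_x(h,h')<R$, then $h'$ is reached from $h$ through fewer than $R$ relations indexed by words ending with $x$. None of these words is a prefix of $s$. By Lemma~\ref{lem:orders}, there is an $i$ for which all the steps preserve the first $\kappa_i(s)+1$ digits of the $i$-th string. Thus $G_h(w_{h'})\ge1/(4K^2)\ge R\eta$.

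It follows that $G_h(w_{h'})+\eta\,d_x(h,h')\ge R\eta$ for every $h'$. Bounding the norm in the definition of $L$ from below by means of $G_h$, we get
\[
L(w,(x,h))\ge R\eta-G_h(w).
\]
When $h$ is uniform on a class of $\sim_s$, the interval $I_i(h)$ is uniform among $b$ intervals which partition a fixed interval. By additivity, the average of $G_h$ has norm at most $1/b\le R\eta/2$. So (3) holds with $\alpha=R\eta/2$, and $\fS_m(\eta)\ge R\eta/4$.

\emph{Choice of parameters.} Take $m=2n$, $\eta=t(2n)/2$ and $R=\lfloor\frac1{10}\log(1/\eta)\rfloor$. If $n_0$ is large enough, then $R\ge16$ and $\eta\le(\log(4m^3))^{-4}$. Since $K\le2^{R+1}R\log(4m^3)$,
\[
4K^2R\eta\le16\cdot4^RR^3\sqrt\eta\le e^{5R}\sqrt\eta\le1.
\]
Hence \eqref{eq:cond} holds. Theorem~\ref{thm:reduction}(ii) gives $\fM_n(t)\ge\frac14(R/4-2)\eta\ge R\eta/32$, which proves \eqref{eq:superlinear}.
\end{proof}

\section{Proof of Theorem~\ref{thm:impossible}}

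We first construct a finite class for each pair of integers $m,R\ge1$. As before, $Q=[2m]$.

\paragraph{Graphs of large girth.}
For every $b\ge2$ there is a finite connected bipartite graph with the following properties.
\begin{itemize}
\item Its vertices are \emph{points} and \emph{blocks}. Each block is a set of $b$ points and is adjacent to its elements.
\item Each block has a colour in $Q$, and the blocks of each colour partition the points.
\item The girth exceeds $4R+8$.
\end{itemize}
Indeed, the free product of $2m$ cyclic groups of order $b$ is residually finite. So it has a finite quotient in which no nonempty reduced word with at most $2R+4$ syllables becomes trivial. Take the elements of this quotient as points, and the left cosets of the $x$-th factor as blocks of colour $x$. Consecutive blocks on a cycle have different colours. A cycle of length $2r$ therefore gives a reduced word with $r$ syllables which is trivial in the quotient, and so $r>2R+4$.

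We write $\delta$ for the graph distance. Every ball of radius $R+2$ is a tree, and every simple path of length at most $2R$ is the unique geodesic between its ends.

\paragraph{The functions.}
Let $H_{m+1}=\{-1,1\}$. For $j=m,\dots,1$, let $\Gamma_j$ be a graph as above with $b=|H_{j+1}|$, and let $H_j$ be its set of points. For each block $V$ of $\Gamma_j$, fix a bijection $\iota_V:V\to H_{j+1}$. For a vertex $v\ne V$ of $\Gamma_j$, let $\pi_V(v)\in H_{j+1}$ be the image under $\iota_V$ of a point of $V$ nearest to $v$, with ties broken in a fixed way. Since balls are trees,
\begin{equation}\label{eq:gate}
\pi_V\text{ is constant on any path that avoids $V$ and stays within distance $R+2$ of $V$.}
\end{equation}

A \emph{site} is a tuple $e=(V_1,\dots,V_m)$, where $V_j$ is a block of $\Gamma_j$. Its word $s(e)\in Q^m$ lists the colours of these blocks. The \emph{trajectory} of $h\in H:=H_1$ along $e$ is given by $h_1=h$ and $h_{j+1}=\pi_{V_j}(h_j)$. It ends with a sign $h_{m+1}$. We define
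\[
w_h(e)=h_{m+1}\Big(1-\frac{D(h,e)}R\Big)_+,\qquad D(h,e)=\sum_{j=1}^m\big(\delta(h_j,V_j)-1\big).
\]
Each term of $D(h,e)$ is nonnegative, and it vanishes exactly when $h_j\in V_j$.

\paragraph{The nested family.}
Given $h$ and a word $s=(x_1,\dots,x_l)$, start from $h_1=h$. Let $U_j$ be the block of colour $x_j$ containing $h_j$, and let $h_{j+1}=\iota_{U_j}(h_j)$. Write $h\sim_sh'$ if $h$ and $h'$ produce the same blocks $U_1,\dots,U_l$.

\begin{lemma}\label{lem:props}
(i) If $s\in Q^m$, each class of $\sim_s$ is a pair $\{h,h'\}$. There is a site $e$ with $s(e)=s$ and $\{w_h(e),w_{h'}(e)\}=\{-1,1\}$.

(ii) If $h\sim_sh'$ and $s$ is not a prefix of $s(e)$, then $|w_h(e)-w_{h'}(e)|\le2/R$.
\end{lemma}

\begin{proof}
(i) The class corresponds to a site $e=(U_1,\dots,U_m)$. Since the maps $\iota_{U_j}$ are bijections, the class has exactly one element for each final sign. Both elements have $D(\cdot,e)=0$.

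(ii) Let $e=(V_1,\dots,V_m)$, and let $j$ be the first index with $U_j\ne V_j$. The levels before $j$ contribute nothing to $D(h,e)$ or $D(h',e)$, and $h_j,h_j'\in U_j$. If both points are at distance more than $R$ from $V_j$, both values vanish. Otherwise \eqref{eq:gate} applies to the path $h_j,U_j,h_j'$. The two trajectories then agree from level $j+1$ on, and $|D(h,e)-D(h',e)|\le2$.
\end{proof}

The main point is that the complexity of the class does not grow with $m$ or $R$.

\begin{lemma}\label{lem:cover}
There is an absolute constant $C$ with the following property. For any sites $e_1,\dots,e_N$ and any $\eps\in(0,1)$, the vectors $(w_h(e_i))_{i\in[N]}$, $h\in H$, can be covered by $(N+1)^{C/\eps}$ balls of radius $2\eps$ in the supremum norm.
\end{lemma}

\begin{proof}
Write $e_i=(V_{i,1},\dots,V_{i,m})$.

\emph{Step 1: a descent.} Fix $h$, and start with $I_1=[N]$ and $h_1=h$. At level $j\le m$, call the blocks $V_{i,j}$ with $i\in I_j$ \emph{marked}. In the ball of radius $R$ around $h_j$, let $T_j$ be the smallest subtree containing the marked blocks of this ball. Let $p_j$ be the vertex of $T_j$ nearest to $h_j$. If the ball contains no marked block, let $p_j$ be any marked block.

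For every marked block $V$, one of two cases occurs.
\begin{itemize}
\item[(a)] $V$ lies in the ball. The geodesic from $h_j$ to $V$ then passes through $p_j$. Hence $\delta(h_j,V)=\delta(h_j,p_j)+\delta(p_j,V)$, and $\pi_V(h_j)=\pi_V(p_j)$ if $V\ne p_j$.
\item[(b)] $V$ lies outside the ball. Then $\delta(h_j,p_j)+\delta(p_j,V)\ge\delta(h_j,V)\ge R+1$.
\end{itemize}
If $p_j$ is not a marked block, stop. Otherwise continue with
\[
I_{j+1}=\{i\in I_j:V_{i,j}=p_j\},\qquad h_{j+1}=\pi_{p_j}(h_j).
\]
If level $m+1$ is reached, put $p_{m+1}=h_{m+1}$ and stop. Let $\mathbf p=(p_1,\dots,p_l)$ be the sequence obtained.

\emph{Step 2: a formula for the values.} For $j\le l$ put
\[
\lambda_j=\sum_{u\le j\wedge m}\big(\delta(h_u,p_u)-1\big).
\]
For $u<l$ the vertex $p_u$ is a block, so $0\le\lambda_1\le\dots\le\lambda_{l-1}$ and $\lambda_l\ge-1$. Let $j(i)\le l$ be the last level with $i\in I_{j(i)}$. The trajectory of $h$ along $e_i$ begins with $h_1,\dots,h_{j(i)}$.

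Suppose that $j=j(i)\le m$, so that $V:=V_{i,j}\ne p_j$. Continue a trajectory along $e_i$ from the point $\pi_V(p_j)\in H_{j+1}$. Let $\sigma_i$ be its final sign. Let $c_i$ be $\delta(p_j,V)$ plus the terms that this trajectory contributes to $D$ at levels $j+1,\dots,m$. If $j(i)=m+1$, put $\sigma_i=p_{m+1}$ and $c_i=0$.

The quantities $j(i)$, $\sigma_i$ and $c_i\ge0$ depend on $h$ only through $\mathbf p$, and
\begin{equation}\label{eq:trace}
w_h(e_i)=\sigma_i\Big(1-\frac{(\lambda_{j(i)}\wedge R)+c_i}{R}\Big)_+.
\end{equation}
Indeed, in case (a), and when $j(i)=m+1$, we have $D(h,e_i)=\lambda_{j(i)}+c_i$ and the signs agree. In case (b) both sides vanish.

\emph{Step 3: the choices of $\mathbf p$.} If $l=m+1$, then $\mathbf p$ consists of one of the sites and a sign. This gives at most $2N$ choices.

If $l\le m$, then $p_l$ is an unmarked vertex of $T_l$, and all the leaves of $T_l$ are marked. So $p_l$ is interior to a path joining two marked blocks $V_{a,l}\ne V_{a',l}$, with no marked block in its interior. This path has length at most $2R$, and is the unique geodesic between its ends. The pair $(a,a')$ determines $l$, which is the first level at which $e_a$ and $e_{a'}$ differ. It also determines $p_1,\dots,p_{l-1}$, the path, and all the $j(i)$.

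Keep the $\lambda_j$ fixed, and move $p_l$ to an adjacent interior vertex of the path. The right side of \eqref{eq:trace} can change only if $j(i)=l$, and then by at most $1/R$. To see this, suppose that one of the two vertices is within distance $R+1$ of $V_{i,l}$. By \eqref{eq:gate}, $\sigma_i$ is unchanged and $c_i$ changes by at most one. Otherwise $c_i\ge R+2$ at both vertices, and both values vanish.

Thus, at the cost of an error $\eps$, we may restrict $p_l$ to at most $2/\eps+1$ positions on each of at most $N^2$ paths.

\emph{Step 4: the choices of $\lambda$.} Round each $\lambda_j\wedge R$ down to a multiple of $\eps R$. This costs a further error $\eps$. Only the levels $j(i)$ matter, and there are at most $N$ of them. On those below $l$, the rounded sequence is nondecreasing and lies in $[0,R]$, which leaves at most $(N+1)^{1/\eps}$ choices. At level $l$ there are at most $2/\eps+2$ choices. The total number of vectors is at most
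\[
\big(2N+N^2(2/\eps+1)\big)\,(2/\eps+2)\,(N+1)^{1/\eps}\le(N+1)^{C/\eps}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:impossible}]
Let $\cX$ be the disjoint union of the sets of sites over all pairs $(m,R)$. Extend each $w_h$ by zero, and let $\mathcal F$ be the set of all these functions together with $0$. Let $\cW$ be the closed absolutely convex hull of $\mathcal F$ in $c_0(\cX)$.

(i) Any $N$ sites belong to at most $N$ of the constructions, and the functions of the other constructions vanish on them. So Lemma~\ref{lem:cover} holds for $\mathcal F$, with a larger constant.

If $N$ sites are shattered by $\mathcal F$ with margin $\gamma\le1$, then $2^N$ functions are $2\gamma$-separated on them. The covering bound with $\eps=\gamma/3$ gives $2^N\le(N+1)^{3C/\gamma}$. The fat-shattering dimension therefore satisfies $\mathrm{fat}(\gamma)=O(\gamma^{-1}\log(2/\gamma))$.

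By the theorem of Mendelson and Vershynin \cite{MV}, there are absolute constants $C',c'>0$ such that, for a class bounded by one and any probability measure $\mu$, the $L_2(\mu)$-entropy at scale $\eps$ is at most $C'\,\mathrm{fat}(c'\eps)\log(2/\eps)$. For $\mathcal F$ this is $O(\eps^{-1}\log^2(2/\eps))$, whose square root is integrable at zero. Dudley's entropy bound gives, uniformly over the sites,
\[
\E\sup_{w\in\mathcal F}\Big|\frac1n\sum_{i=1}^n\eps_iw(e_i)\Big|=O(n^{-1/2}).
\]
The left side is unchanged when $\mathcal F$ is replaced by $\cW$. The expectation defining $\rho_n(\cW)$ is convex and continuous in each $g_i\in B_{\ell_1(\cX)}$, so its supremum may be taken over signed evaluations. Hence $\rho_n(\cW)=O(n^{-1/2})$, and Lemma~\ref{lem:iid} completes the proof of (i).

(ii) Fix $(m,R)$. For $x\in Q$, let $A_x$ be the set of sites of this construction whose word does not contain $x$. Put $z(x,h)=(A_x,w_h|_{A_x})$. We check the conditions of Lemma~\ref{lem:nested}.

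Condition (1) is clear. A word ending with $x$ is not a prefix of $s(e)$ for any $e\in A_x$. So Lemma~\ref{lem:props}(ii) gives (2) with $\eta=2/R$. For (3), take $s\in Q^m$, a letter $x$ not occurring in $s$, and a class $\{h,h'\}$ of $\sim_s$. The site $e$ of Lemma~\ref{lem:props}(i) belongs to $A_x$. Hence, for every $w$,
\[
L(w,z(x,h))+L(w,z(x,h'))\ge|w(e)-1|+|w(e)+1|\ge2.
\]
So (3) holds with $\alpha=1$, and $\fS_m(2/R)\ge1/2$.

This is true for all $m$ and $R$, for one and the same problem. Thus $\inf_{m\ge1,\,\eta>0}\fS_m(\eta)\ge1/2$, and Theorem~\ref{thm:reduction}(iii) gives (ii).
\end{proof}

\section{Proofs of remaining results in Section~\ref{sec:app}}

\begin{proof}[Proof of Lemma~\ref{lem:iid}]
Put $N=n+1$ and fix $z_1,\dots,z_N$. For independent uniform signs $\eps_i$, let $u$ be the value of $\hat u$ on the subsample $(z_i:\eps_i=1)$. Let $u_i^\pm=\E[u\mid\eps_i=\pm1]$. Then $u_i^-$ is the estimator \eqref{eq:bag} computed without $z_i$, and $u_i^+-u_i^-=2\E[\eps_iu]$. Choose $g_i\in B_{E^*}$ norming this difference. Then
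\[
\sum_i\norm{u_i^+-u_i^-}=2\,\E\sum_i\eps_ig_i(u)\le2N\rho_N(\cW).
\]
By Jensen's inequality and the choice of $\hat u$, for any $w\in\cW$,
\[
\sum_iL(u_i^+,z_i)\le2\,\E\sum_{i:\,\eps_i=1}L(u,z_i)\le\sum_iL(w,z_i)+N\lambda.
\]
Since $L$ is $1$-Lipschitz in its first argument,
\[
\frac1N\sum_iL(u_i^-,z_i)\le\frac1N\sum_iL(w,z_i)+2\rho_N(\cW)+\lambda.
\]
For i.i.d.\ data, the left side has expectation $\E\,\cR_\nu(\bar u)$, and the first term on the right has expectation $\cR_\nu(w)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:monotone}]
The left side of \eqref{eq:vi} is continuous in $\hat u$, concave in $w$, and zero when $w=\hat u$. As $\cW$ is compact and convex, Ky Fan's inequality \cite{Fan} provides a solution. By \textbf{B1}, it minimizes $F$ up to $\lambda$.

Let $u$ and $u'$ be solutions for $F$ and $F'$. Testing each inequality at the other solution and adding, we obtain
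\begin{equation}\label{eq:stab}
\lambda\kappa\norm{u-u'}^q\le\lambda\inner{J(u)-J(u'),u-u'}\le2\sup_\cW|F-F'|.
\end{equation}
So the solution is unique and depends continuously on $F$. In particular it is an admissible rule in Lemma~\ref{lem:iid}.

Let $Z=(Z_1,\dots,Z_m)$ be an $\eta$-source for $\nu$. By coupling its successive conditional laws optimally with $\nu$, we construct an i.i.d.\ sample $Z^*$ from $\nu$ with $\E\,d(Z_j,Z_j^*)\le\eta$. On each subsample, the average losses for $Z$ and $Z^*$ differ in supremum norm by at most $\eta$ in expectation. By \eqref{eq:stab} and Jensen's inequality,
\[
\E\norm{\bar u(Z)-\bar u(Z^*)}\le\Big(\frac{2\eta}{\kappa\lambda}\Big)^{1/q}.
\]
Lemma~\ref{lem:iid} applied to $Z^*$ now gives
\[
\fS_m(\eta)\le2\rho_{m+1}(\cW)+\lambda+\Big(\frac{2\eta}{\kappa\lambda}\Big)^{1/q}.
\]
Take $\lambda=(2\eta/\kappa)^{1/(q+1)}$, or let $\lambda\to0$ if $\eta=0$, and apply Theorem~\ref{thm:reduction}(i).
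\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:monotone}]
For $w\in\cW_N$, let $\tilde w$ be its piecewise linear interpolation on $[0,N+1]$, with $\tilde w(0)=0$ and $\tilde w(N+1)=1$. For $v\in\mathbb R^N$, let $v^\circ$ be its interpolation with value zero at both ends. Define
\[
\inner{J(w),v}=\int v^\circ\,d(\tilde w^2).
\]
The map $J$ is continuous. Since $d(\tilde w^2)$ is a probability measure, the first inequality of \textbf{B1} holds.

For $w,w'\in\cW_N$, put $\Delta=\tilde w-\widetilde{w'}=(w-w')^\circ$ and $\Sigma=\tilde w+\widetilde{w'}$. The function $\Delta$ vanishes at both ends, and $|d\Delta|\le d\Sigma$ by monotonicity. Integration by parts gives
\[
\inner{J(w)-J(w'),w-w'}=\int\Delta\,d(\Delta\Sigma)=\frac12\int\Delta^2\,d\Sigma\ge\frac12\int\Delta^2\,|d\Delta|\ge\frac13\norm{w-w'}_\infty^3.
\]
The last step holds because $|\Delta|$ goes from zero to its maximum and back.

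Finally, $\cW_N$ is the convex hull of the indicators of final segments. By convexity, $m\rho_m(\cW_N)$ is at most the expected maximum of a simple random walk with $m$ steps. Doob's inequality bounds this by $2\sqrt m$, and Theorem~\ref{thm:monotone} gives the claim.
\end{proof}

\end{document}
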